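# ON THE CHVÁTAL RANK OF POLYTOPES WITH A FIXED NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many rounds of Chvátal-Gomory cuts a rational polytope needs. For two variables we compute the exact Chvátal rank, and the $t$-th closure with $t$ given in binary, in polynomial time. For $n$ variables we prove that a valid integer inequality with integrality gap $g$ has rank at most $2g+C(n)$. The factor 2 is best possible. More precisely, the rank is at most $\tau+C(n)$, where $\tau\le 2g$ is defined by the violations of the inequality at the points of each denominator. The rank is also at least $\tau$ if some variable has coefficient one and the polytope and its integer hull have the same projection along that variable. For fixed $n$, this gives the rank of a polytope within an additive constant in polynomial time, provided all variables but one range over a fixed interval.

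**AMS Subject Classification:** 90C10, 52C07

**Key Words:** Chvátal rank, knapsack sets, valid inequalities, interior hulls

## 1. Introduction

Finitely many rounds of Chvátal-Gomory cuts turn a rational polytope $P$ into its integer hull $P_I$ (see [5]). When the number of variables is fixed, both $P_I$ and the outcome of one round can be computed in polynomial time [4, 9, 14]. The number of rounds, called the Chvátal rank, can nevertheless be exponential in the input size, even with two variables and two knapsack constraints. Agra and Constantino [1] computed all facets of the multiple integer knapsack polytope with two variables. They exhibited a facet of rank greater than one and, in their discussion of lifting, pointed to the difficulty of deriving such facets by successive cuts. Our aim is to count the rounds without performing them.

Cook, Coullard and Turán [8] bounded the rank of a polytope without integer points in terms of its dimension. It follows, as in Chvátal, Cook and Hartmann [6], that an inequality with integrality gap $g$ has rank at most $1+c(n)g$. Eisenbrand and Schulz [11] obtained the factor 2 for polytopes in the 0/1 cube under an additional hypothesis, and Del Pia [10] determined the order of the largest rank in the cube. Conforti et al. [7] characterized the integer hulls that have relaxations of arbitrarily large rank. In the plane, Basu et al. [2] gave a polynomial cutting plane algorithm based on the stronger split cuts. We know of no published polynomial algorithm for the Chvátal rank of a polygon, and of no published bound for general polytopes in which the dimension enters only additively.

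Let $ax\le b$ be an inequality with integer data that is valid for $P_I$, where $P\subseteq\mathbb R^n$. Put
$$z_q=\max\{ax: x\in P\cap\tfrac1q\mathbb Z^n\},\qquad \tau=\max\Big\{0,\ \sup_{q\ge2}\frac{z_q-b}{1-1/q}\Big\},\tag{1}$$
with $\max\emptyset=-\infty$. Our main result is that the inequality has rank at most $\tau+C(n)$. Its rank is at least $\tau$ whenever $av=1$ and $P\subseteq P_I+\mathbb Rv$ for some $v\in\mathbb Z^n$.

In Section 2 we collect the facts on closures that we need. In Section 3 we give the exact polynomial algorithm for two variables. In Section 4 we prove the geometric theorem behind the general bound: under repeated passage to interior integer points, a point survives for a number of steps equal to its lattice depth, up to a constant depending only on the dimension. In Section 5 we derive the rank bounds and an algorithm with constant additive error for polytopes with all variables but one in a fixed interval.

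## 2. Closures and Lattice Widths

We write $h_N(a)=\sup\{ax:x\in N\}$ and $\sigma_q=1-1/q$. The closure of a rational polytope $P$ is the rational polytope
$$P'=\{x: ax\le\lfloor h_P(a)\rfloor\text{ for all }a\in\mathbb Z^n\}.$$
Set $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_I$. The rank of an inequality is the least $t$ for which it holds on $P^{(t)}$. The *gap* of $ax\le b$ is $\max\{0,h_P(a)-b\}$. The following results are known.

**Proposition 1.** *(i) (Flatness, see [16].) There is an integer $F=F(n)\ge1$ such that every convex body $B\subset\mathbb R^k$, $1\le k\le n$, without interior integer points satisfies $h_B(f)+h_B(-f)\le F$ for some $f\in\mathbb Z^k\setminus\{0\}$.*

*(ii) ([8].) The rank of a rational polytope in $\mathbb R^n$ without integer points is bounded in terms of $n$.*

*(iii) (See [19, Chapter 23].) If $G$ is a face of a rational polytope $P$, then $G^{(t)}=P^{(t)}\cap G$.*

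*(iv) ([17], [9, 14], [4].) In fixed dimension, integer linear feasibility can be decided in polynomial time, and the integer hull and the closure of a rational polytope can be computed in polynomial time.*

The next lemma is the gap estimate of [6]. Lemma 3 is an instance of the method used there to obtain lower bounds.

**Lemma 2.** *Let $ax\le b$ have integer data, with $a\ne0$, and be valid for $P_I$. If its gap is $g$, then its rank is at most $1+c(n)\lfloor g\rfloor$. One may take $c(2)=2$.*

*Proof.* One round gives $ax\le b+\lfloor g\rfloor$. Suppose $ax\le\beta$ holds, with $\beta>b$ an integer. The face $ax=\beta$ has no integer point. By Proposition 1(ii) and (iii) it disappears in a bounded number of rounds, and one more round gives $ax\le\beta-1$. In the plane the face is at most a segment, so it disappears in one round. □

**Lemma 3.** *Let $x\in P\cap\frac1q\mathbb Z^n$ and $v\in\mathbb Z^n$. If $x-sv\in P_I$ for some $s\ge t\sigma_q$, then $x-t\sigma_qv\in P^{(t)}$.*

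*Proof.* The points $x_j=x-j\sigma_qv$ lie in $\frac1q\mathbb Z^n$. Suppose $x_j\in P^{(j)}$ with $j<t$, and consider the cut of $P^{(j)}$ with normal $a$. If $av\ge1$, then $ax_{j+1}\le ax_j-\sigma_q\le\lfloor ax_j\rfloor$. If $av\le0$, then $ax_{j+1}\le a(x-sv)\le h_{P_I}(a)$. In both cases $x_{j+1}$ satisfies the cut. □

## 3. The Chvátal Rank with Two Variables

In this section $P\subset\mathbb R^2$ is any rational polytope. We show that, if $P$ has at least two integer points, then after four rounds the part outside $P_I$ consists of thin pieces that evolve independently according to an explicit rule.

A *spike* is a rational polytope
$$K=\{(x,y):0\le y\le1,\ 0\le x\le H(y)\}\quad\text{with }H(0)=H(1)=0.$$
It is *reduced* if its height $H$ is the minimum of finitely many affine functions with integer coefficients. If $P_I$ is a segment, we regard it as having two edges, one for each side.

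**Algorithm CR**

*Input:* $P$ and an integer $t\ge0$ in binary. *Output:* the rank of $P$, and $P^{(t)}$.

Step 0. Compute $P_I$. If it has at most one point, compute closures until $P_I$ is reached, and stop.

Step 1. Compute $P^{(1)},\dots,P^{(4)}$. If $P^{(4)}=P_I$, stop.

Step 2. For each edge $e$ of $P_I$ whose inequality fails on $P^{(4)}$, pass to the coordinates of Lemma 5 and form the spike $K_e=P^{(4)}\cap\{x\ge0\}$. Let $H_e$ be its height and $q_e$ the largest denominator of a breakpoint of $H_e$.

Step 3. The rank is $4+2\max_eH_e(1/2)$.

Step 4. If $t>4$, set $s=t-4$. For each $e$ in Step 2 compute the vertices of the integer hull of
$$\{(X,Y,q):(X,Y)\in qK_e,\ 1\le q\le q_e,\ X\ge s(q-1)\},$$
and map them to $\big((X-s(q-1))/q,\ Y/q\big)$. Then $P^{(t)}$ is the convex hull of $P_I$ and these points, taken in the original coordinates.

**Example 4.** Let $P$ be given by $y_1,y_2\ge0$ and the knapsack constraints $y_1+y_2\le31$, $51y_1+y_2\le51$. The missing facet is $31y_1+y_2\le31$. In the coordinates $x=31y_1+y_2-31$, $y=y_1$, the part of $P$ beyond this facet is already a reduced spike, with $H(y)=\min\{30y,20(1-y)\}$. Proposition 8 below moves its points as follows, and discards those with negative height.

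| $t$ | 0 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| $H(1/3)-2t/3$ | 10 | 20/3 | 10/3 | 0 | $<0$ |
| $H(2/5)-4t/5$ | 12 | 8 | 4 | 0 | $<0$ |
| $H(1/2)-t/2$ | 10 | 15/2 | 5 | 5/2 | 0 |

The rank is 20. It is determined by a half-integral point, although the fractional vertex of $P$ lies at $y=2/5$.

**Lemma 5.** *Let $e$ be an edge of $P_I$ whose inequality fails on $P^{(3)}$. In polynomial time one can find affine unimodular coordinates in which $e=\{0\}\times[0,1]$, its inequality is $x\le0$, and $P^{(3)}$ satisfies $x\le jy$ and $x\le j'(1-y)$ for some integers $j,j'\ge1$.*

*Proof.* Choose coordinates in which $e=\{0\}\times[0,l]$ and the inequality is $x\le0$. Let $(g,y^*)$ maximize $x$ over $P$. By Lemma 2, $g\ge2$. The triangle spanned by $e$ and $(g,y^*)$ meets the line $x=1$ in the interval $[y^*/g,\ y^*/g+l(1-1/g)]$, which contains no integer. Hence $l=1$. After an integer shear $y\mapsto y+kx$ this interval lies in $(0,1)$, which means that $0<y^*<1$.

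The points $(1,0)$ and $(1,1)$ are outside $P$, while $(0,0)$ and $(0,1)$ are in $P$. Strict separation therefore gives $\mu,\mu'$ with
$$x<1+\mu y,\qquad x<1+\mu'(1-y)\qquad\text{on }P.$$
Substituting $(g,y^*)$ shows that $\mu,\mu'>1$. Let $j=\lfloor\mu\rfloor$. On $P$ we have $x-jy<1$ when $y\le0$ or $y\ge1$, and $x-jy<2$ when $0<y<1$. So $x\le jy$ is valid for $P_I$ and has gap less than 2. By Lemma 2 it holds on $P^{(3)}$. The other inequality is obtained in the same way. □

In particular $P^{(3)}\cap\{x\ge0\}$ is a spike and $P^{(3)}\cap\{x=0\}=e$.

**Lemma 6.** *Suppose a rational polygon $Q$ meets the line $x=0$ in a segment with integer endpoints, and let $K=Q\cap\{x\ge0\}$. Then $K^{(t)}=Q^{(t)}\cap\{x\ge0\}$ for all $t$.*

*Proof.* The segment belongs to every closure, so it suffices to take $t=1$. Clearly $K'\subseteq Q'\cap K$. Let $a\in\mathbb Z^2$. If $h_K(a)=h_Q(a)$, the cut of $K$ with normal $a$ is a cut of $Q$. Otherwise the maximum over $K$ is attained on the segment. It is then an integer, and the cut removes nothing from $K$. □

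**Lemma 7.** *If $K$ is a spike of height $H$, then $K'$ is a reduced spike. Its height is the minimum of the integer affine functions $\ell$ with $\ell+1>H$ on $[0,1]$.*

*Proof.* For each such $\ell$, the inequality $x\le\ell(y)$ holds on $K'$. Conversely, let $\alpha x+\beta y\le\kappa$ be a cut. If $\alpha\le0$ it holds on all of $K$, since it holds at $(0,0)$ and $(0,1)$. If $\alpha\ge1$, define $\ell$ by $\ell(0)=\lfloor\kappa/\alpha\rfloor$ and $\ell(1)=\lfloor(\kappa-\beta)/\alpha\rfloor$. At $y=0$ and $y=1$, and hence on $[0,1]$,
$$\alpha\ell(y)\le\kappa-\beta y,\qquad \kappa+1-\beta y\le\alpha(\ell(y)+1).$$
Thus $\ell+1>H$, and $x\le\ell(y)$ implies the cut. Finitely many $\ell$ suffice, because the pairs $(\ell(0),\ell(1))$ lie in $\mathbb N_0^2$, and a subset of $\mathbb N_0^2$ has finitely many minimal elements. □

In dual language, the next result is the known rule for interior hulls of lattice polygons [13], or for adjoints of monomial ideals in two variables [15, 18]. We give a direct proof with Farey sequences.

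**Proposition 8.** *A reduced spike $K$ of height $H$ has rank $2H(1/2)$, and*
$$K^{(t)}=\mathrm{Conv}\{(x-t\sigma_q,\,y):\ q\ge1,\ (x,y)\in K\cap\tfrac1q\mathbb Z^2,\ x\ge t\sigma_q\}.\tag{2}$$
*It suffices to take $q\le q^*$, the largest denominator of a breakpoint of $H$, with $q^*=1$ if $H=0$.*

*Proof.* Consider a sequence $0=y_0<\dots<y_r=1$ of fractions $y_i=p_i/q_i$ that contains all breakpoints and satisfies $p_{i+1}q_i-p_iq_{i+1}=1$. The Farey sequence of order $q^*$ is one. For $0<i<r$ there is an integer $a_i\ge1$ with
$$(p_{i-1},q_{i-1})+(p_{i+1},q_{i+1})=a_i(p_i,q_i).$$
The numbers $\mu_i=q_iH(y_i)$ are integers. Concavity at $y_i$ means that $\kappa_i=a_i\mu_i-\mu_{i-1}-\mu_{i+1}\ge0$, with equality when $y_i$ is not a breakpoint. If $a_i=1$ and $\kappa_i=0$, deleting $y_i$ leaves a sequence of the same kind. Delete such nodes, one at a time, until none is left.

Let $G$ interpolate linearly the values $H(y_i)-\sigma_{q_i}$. Passing from $H$ to $G$ replaces $\mu_i$ by $\mu_i-q_i+1$ and $\kappa_i$ by $\kappa_i+a_i-2\ge0$. So $G$ is concave. Its pieces have integer coefficients, since consecutive determinants equal 1. Also $G+1>H$, so every piece of $G$ occurs in Lemma 7. Conversely, an integer affine $\ell$ with $\ell+1>H$ satisfies $q_i(\ell(y_i)+1)\ge\mu_i+1$ for all $i$, and so $\ell\ge G$. Thus $K'$ has height $G$.

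We can repeat the argument with $G$ and the surviving nodes. By induction every vertex of $K^{(t)}$ is one of the points in (2) with $q\le q^*$. Lemma 3 with $v=(1,0)$ gives the opposite inclusion.

The point $(H(1/2),1/2)$ is half-integral, so by (2) the rank is at least $2H(1/2)$. If $0<y<1$ and $qy\in\mathbb Z$, concavity gives
$$H(y)\le2H(1/2)\max\{y,1-y\}\le2H(1/2)\sigma_q.$$
Hence $2H(1/2)$ rounds suffice. □

**Theorem 9.** *Algorithm CR computes the Chvátal rank and the $t$-th closure of a rational polytope $P\subset\mathbb R^2$ in time polynomial in the size of $P$ and in $\log(t+2)$.*

*Proof.* We first check that Step 0 needs a bounded number of rounds. If $P_I=\emptyset$ this is Proposition 1(ii). If $P_I$ is a point, then $P$ misses a coset of $2\mathbb Z^2$, so it has width at most $2F$ in some integer direction. By Lemma 2, a bounded number of rounds puts $P$ in a line through that point, and one more round finishes.

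Otherwise, every point of $P^{(4)}\setminus P_I$ violates an edge inequality. This is clear if $P_I$ has dimension two. If $P_I$ is a segment, then either Lemma 5 applies to one side, so that $P^{(3)}$ meets the line of $P_I$ exactly in $P_I$, or $P^{(3)}$ lies in that line and $P^{(4)}=P_I$.

By Lemmas 5, 6 and 7, each $K_e$ is a reduced spike and
$$P^{(4+s)}=P_I\cup\bigcup_eK_e^{(s)}.$$
Proposition 8 justifies Step 3. It also justifies Step 4, because a linear-fractional map with positive denominator preserves convex hulls. The algorithm computes a bounded number of closures and polynomially many integer hulls in dimension at most three. Proposition 1(iv) gives the running time. □

## 4. Interior Hulls and Lattice Depth

The proof of Proposition 8 relies on unimodular partitions of planar cones. In higher dimension we use a different argument, which shows that the rounding errors of successive steps have a bounded total.

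**Definition 10.** For a closed convex set $N\subseteq\mathbb R^n$ let
$$X_1(N)=\mathbb Z^n\cap\operatorname{int}N,\qquad X_{t+1}(N)=\mathbb Z^n\cap\operatorname{int}\mathrm{Conv}\,X_t(N).$$
The *lattice depth* of $z\in N$ is
$$\delta_N(z)=\inf\{h_N(W)-Wz:\ W\in\mathbb Z^n\setminus\{0\}\}.$$

For polytopes, the sets $\{\delta_N\ge t\}$ are the Fine adjoints (see [12]). Each passage from $X_t$ to $X_{t+1}$ lowers the maximum of a nonzero integer form, when finite, by at least 1. Hence $z\in X_t(N)$ implies $\delta_N(z)\ge t-1$. We prove the converse up to an additive constant.

Until Theorem 14, $N$ is a convex body with $0\in\operatorname{int}N$ and
$$h_N(W)\ge1\qquad\text{for all }W\in\mathbb Z^n\setminus\{0\}.\tag{3}$$
Let $\gamma(x)=\min\{\lambda\ge0:x\in\lambda N\}$. This is the support function of the polar body $N^\circ$. It is sublinear, but need not be symmetric. Condition (3) is inherited when $N$ and the lattice are projected along a rational subspace. From now on $K=2nF$.

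We use a game of the kind studied by Spencer [20]. At each turn an opponent names a nonzero real linear form $w$, and we answer with a *move* $e\in\mathbb Z^n$ satisfying $we>0$. Our goal is to keep $\gamma(e_1+\dots+e_s)-s$ bounded above by a constant depending only on $n$.

**Lemma 11.** *For every $w\ne0$ there is $e\in\mathbb Z^n$ with $we>0$ and $\gamma(e)\le K$.*

*Proof.* By (3), the interior of $N^\circ$ misses a coset of $2\mathbb Z^n$. Flatness gives an integer $f\ne0$ with $\gamma(f)+\gamma(-f)\le2F$. If $wf\ne0$, take $e=\pm f$. Otherwise project along $f$. By induction on the dimension there is $x\in\mathbb Z^n+\mathbb Rf$ with $wx>0$ and $\gamma(x)\le2(n-1)F$. Take an integer point $e=x+\alpha f$ with $0\le\alpha<1$. □

The next lemma says that a move of cost greater than 1, once it has been repeated often enough, gives cheap access to a new direction.

**Lemma 12.** *Let $V_0\subset V$ be rational subspaces with $\dim V/V_0=1$. Fix a generator of the image of $V\cap\mathbb Z^n$ in $V/V_0$, and let $v\in V$ be a real representative of it with least $\lambda=\gamma(v)$. If $\lambda>1$, there are $u_+,u_-\in(\mathbb Z^n+V)\setminus V$ with $u_++u_-\in V_0$ such that*
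$$\gamma(Mv+cu_\pm)\le\lambda(M+cF)\qquad\text{whenever }c\ge0\text{ and }(\lambda-1)M\ge cF.\tag{4}$$
*In particular $\lambda\le1$ if $V=\mathbb R^n$.*

*Proof.* We first find $u_\pm$ and real numbers $m_\pm$ with
$$\gamma(u_\pm+m_\pm v)\le m_\pm+F,\qquad(\lambda-1)m_\pm\le F.\tag{5}$$
It suffices to do so in $\mathbb R^n/V_0$, since we can then lift $u_\pm+m_\pm v$ to a representative with least $\gamma$. So assume $V_0=0$. Then $v$ is a primitive integer vector.

Choose a linear form $w_0$ with $w_0v=1$ and $w_0x\le\gamma(x)/\lambda$ for all $x$. It lies in the interior of $N^\circ$. Thus $\Sigma=\{W\in N^\circ:Wv=1\}$ is a convex body in the lattice hyperplane $Wv=1$, and by (3) its relative interior has no integer point. This is impossible in dimension one. In higher dimension, flatness gives $f\in\mathbb Z^n\setminus V$ with $|(W-w_0)f|\le F$ for all $W\in\Sigma$. Put $u_\pm=\pm(f-(w_0f)v)$. Then $w_0u_\pm=0$, and $Wu_\pm\le F$ on $\Sigma$.

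Fix a sign and drop it from the notation. The convex function $m\mapsto\gamma(u+mv)-m$ tends to $+\infty$ as $m\to\pm\infty$. At a minimizer $m$ there is a subgradient $W$ of $\gamma$ at $u+mv$ with $Wv=1$. Then $W\in\Sigma$, so $\gamma(u+mv)=Wu+m\le m+F$. Moreover $m=w_0(u+mv)\le(m+F)/\lambda$. This proves (5).

By (5), $m\ge-F$, and $cm\le M$ under the assumption in (4). Therefore
$$\gamma(Mv+cu)\le c(m+F)+(M-cm)\lambda=\lambda M+c\big(F-(\lambda-1)m\big)\le\lambda(M+cF).\qquad\square$$

We build the strategy by downward induction on the dimension of a subspace in which a bounded displacement is free of charge. The displacement is controlled by a quadratic potential, as in Blackwell [3].

**Proposition 13.** *Let $0\le k\le n$ and $A\ge1$. There are positive integers $R$ and $E$, depending only on $n,k,A$, with the following property. Let $f_1,\dots,f_k$ be linearly independent integer vectors, let $V$ be their span, and let $|\cdot|$ be the Euclidean norm on $V$ in which they are orthonormal. Then there is a strategy, which is allowed to stop, such that:*

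*(i) after any number $s$ of moves, their sum can be written as $x+o$ with $o\in V$, $|o|\le R$ and $\gamma(x)\le s+E$;*

*(ii) if it stops after $s$ moves, there is such a decomposition with $\gamma(x)\le s-AR$.*

*Proof.* Put $\varepsilon=1/(2A)$ and $A'=5KF+(2n+1)/\varepsilon$. If $k<n$, let $R',E'$ be the constants for $k+1$ and $A'$. If $k=n$, put $R'=E'=1$.

*Preparations.* Let $Q=\lceil2/\varepsilon\rceil$. Let $\mathcal G$ consist of the vectors $pf_i+qf_j$ with $i\ne j$ and integers $|p|,|q|\le Q$. Put $\rho_0=2Q^2/\varepsilon$ and $\rho(y)=(|y|^2+\rho_0^2)^{1/2}$ for $y\in V$. The function $\rho$ is 1-Lipschitz.

If $k\ge1$, then for every $y\in V$ there is a set $\mathcal G(y)$ of $k-1$ linearly independent vectors $g\in\mathcal G$ with $|\langle y,g\rangle|\le|y|/Q$. For $y=0$ this is clear. Otherwise take a coordinate $y_i$ of largest absolute value. For each $j\ne i$, Dirichlet's theorem gives integers $p$ and $1\le q\le Q$ with $|qy_j/y_i-p|\le1/Q$, and we take $g=qf_j-pf_i$. For $k=0$ put $\mathcal G(y)=\emptyset$. For $g\in\mathcal G(y)$ we have $|y\pm g|^2\le|y|^2+\varepsilon|y|+\varepsilon\rho_0$, and hence
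$$\rho(y\pm g)\le\rho(y)+\varepsilon.\tag{6}$$

A *type* $\theta$ is a hyperplane $V_0$ of $V$ spanned by a subset of $\mathcal G$, together with one of the two generators of the image of $V\cap\mathbb Z^n$ in $V/V_0$. For each type fix $v_\theta$ and $\lambda_\theta$ as in Lemma 12. There are at most $T=2\cdot2^{|\mathcal G|}$ types.

*Invariants.* Between the steps described below, the sum of the $s$ moves made so far is kept in the form
$$x+\sum_\theta M_\theta v_\theta+y+\sum_{g\in\mathcal G}c_gg,\qquad y\in V,\quad M_\theta\in\mathbb N_0,\quad0\le c_g<1.\tag{7}$$
We also keep a credit $\Gamma\ge0$ such that
$$\gamma(x)\le s-\sum_\theta M_\theta-\Gamma,\qquad\rho(y)\le\rho_0+\varepsilon\Gamma,\qquad(\lambda_\theta-1)M_\theta\le2R'F+K.\tag{8}$$
Initially $x$, $y$, $\Gamma$ and all $M_\theta$, $c_g$ are zero.

*Steps.* Let the opponent name $w$, and let $e$ be given by Lemma 11. Use the first case that applies.

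(a) $wg\ne0$ for some $g\in\mathcal G(y)$. Play the appropriate one of $\pm g$, add it to $y$, and increase $\Gamma$ by 1. By (6) the invariants persist.

(b) $e\notin V$. Put $u=e$, $d=0$, $M=0$ and $v=0$, and make the excursion described below.

In the remaining cases $e\in V$. So $w$ does not vanish on $V$, and $\mathcal G(y)$ is a basis of $V_0=V\cap\ker w$. Let $\theta$ be the type of $V_0$ with $wv_\theta>0$. Modulo $V_0$, the vector $e$ is a positive integer multiple of $v_\theta$. Hence $\lambda_\theta\le K$.

(c) $(\lambda_\theta-1)M_\theta<2R'F$. There is an integer vector $v_\theta+\sum_{g\in\mathcal G(y)}\alpha_gg$. Changing the $\alpha_g$ by integers, we may assume $0\le c_g+\alpha_g<1$. Play this vector, update the $c_g$, and increase $M_\theta$ by 1. The invariants persist.

(d) $(\lambda_\theta-1)M_\theta\ge2R'F$. Then Lemma 12 applies. Since $wu_++wu_-=0$, we can choose $u\in\{u_+,u_-\}$ with $wu\ge0$. As $u\in\mathbb Z^n+V$, there is $d=\sum d_if_i$ with $u+d\in\mathbb Z^n$. Changing the $d_i$ by integers, we may assume $0<|d_i|\le1$ and $d_i\,wf_i\ge0$. Then $|d|\le n$ and $wd>0$. Put $M=M_\theta$ and $v=v_\theta$, and make an excursion.

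Cases (b) and (d) cannot occur when $k=n$. In both of them,
$$\gamma(Mv+cu)\le M+5KFR'\qquad\text{for }0\le c\le2R'.\tag{9}$$
In (b) this follows from $\gamma(u)\le K$. In (d), inequalities (4) and (8) give the bound $M+(2R'F+K)+2R'KF$.

*Excursions.* The vector $f_{k+1}=u+d$ is integral, lies outside $V$, and satisfies $wf_{k+1}>0$. Play $R'f_{k+1}$. Then follow the strategy for $f_1,\dots,f_{k+1}$ and $A'$ until it stops, if it ever does.

After $s'$ moves of that strategy, its free displacement has a component in $V$ of norm at most $R'$, and a coefficient of $f_{k+1}$ in $[-R',R']$. So the $s'+1$ moves of the excursion add up to
$$x'+cu+y',\qquad0\le c\le2R',\quad y'\in V,\quad|y'|\le(2n+1)R'.\tag{10}$$
Here $\gamma(x')\le s'+E'$ at all times, and $\gamma(x')\le s'-A'R'$ at a stop.

When the excursion stops, add $x'+Mv+cu$ to $x$ and add $y'$ to $y$. In case (d) reset $M_\theta$ to 0. Increase $\Gamma$ by
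$$\Delta=(2n+1)R'/\varepsilon=(A'-5KF)R'.$$
By (9) and (10), the invariants (7) and (8) hold again.

*Stopping.* Let $L=T(2R'F+K)$, so that $\sum_\theta(\lambda_\theta-1)M_\theta\le L$. Since $\varepsilon A=1/2$, we can choose an integer $R$ with
$$\rho_0+\varepsilon(AR+L+\Delta)+2Q|\mathcal G|+(2n+1)R'\le R.$$
Stop as soon as a completed step leaves $\Gamma\ge AR+L$. Then $\Gamma\le AR+L+\Delta$ throughout.

Let $o=y+\sum c_gg$, with $y'$ added during an excursion. The choice of $R$ gives $|o|\le R$. Outside excursions, the rest of the sum satisfies
$$\gamma\Big(x+\sum_\theta M_\theta v_\theta\Big)\le s-\Gamma+L,$$
which gives (ii) at the stop. During an excursion, (8), (9) and (10) bound the gauge of the rest by the total number of moves plus $L+5KFR'+E'$. So (i) holds with $E=L+5KFR'+E'$. None of the constants depends on $N$ or on the $f_i$. □

**Theorem 14.** *There is a positive integer $C_0(n)$ with the following property. If $N\subseteq\mathbb R^n$ is closed and convex, $z\in\mathbb Z^n\cap\operatorname{int}N$, $t\ge1$ is an integer and $\delta_N(z)\ge t+C_0(n)$, then $z\in X_t(N)$.*

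*Proof.* Let $C_0$ be the constant $E$ of Proposition 13 for $k=0$ and $A=1$. Restart that strategy whenever it stops. A completed run has at least one move, and the gauge of its sum is less than its length. By subadditivity, under (3) we can therefore keep $\gamma(e_1+\dots+e_s)\le s+C_0$ forever.

Now assume $z=0$ and put $\delta=t+C_0-\frac12$. Take a closed ball $B\subseteq N$ centred at 0. Only finitely many integer $W\ne0$ have $h_B(W)<\delta$. For each of them choose $x\in N$ with $Wx\ge\delta$. Let $N_0\subseteq N$ be the convex hull of $B$ and these points. Then $N_0/\delta$ satisfies (3).

Let $Y_s$ be the set of sums that can occur after $s$ moves of our strategy for $N_0/\delta$. Since $t-1+C_0<\delta$, we have $Y_{t-1}\subseteq X_1(N)$. For every $y\in Y_s$ and every $w\ne0$ there is $y'\in Y_{s+1}$ with $wy'>wy$. Hence $Y_s\subseteq\operatorname{int}\mathrm{Conv}\,Y_{s+1}$. By induction $Y_{t-j}\subseteq X_j(N)$, and $j=t$ gives the result. □

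## 5. Polytopes with $n>2$ Variables

We apply Theorem 14 to the cone of valid inequalities. Let $P\subset\mathbb R^n$ be a nonempty rational polytope and let $a\in\mathbb Z^n\setminus\{0\}$. With $z_q$ as in (1), put
$$\Lambda(t)=\sup_{q\ge1}\,(z_q-t\sigma_q).$$
The upper bounds below hold for all $P$ and $a$. The lower bounds need the following condition:
$$av=1\quad\text{and}\quad P\subseteq P_I+\mathbb Rv\qquad\text{for some }v\in\mathbb Z^n.\tag{11}$$

**Theorem 15.** *For every integer $t\ge0$,*
$$\max\{ax:x\in P^{(t)}\}\le\lceil\Lambda(t)\rceil+C_0(n+1).$$
*If (11) holds, this maximum is at least $\Lambda(t)$.*

*Proof.* Since $P$ is rational, $z_q=h_P(a)$ for some $q$. This settles $t=0$, so let $t\ge1$. Consider the cone
$$N=\{(\alpha,\beta)\in\mathbb R^{n+1}:h_P(\alpha)\le\beta\}.$$

We claim that $(\alpha,\beta)\in X_j(N)$ implies $\alpha x\le\beta-j$ on $P^{(j)}$. For $j=1$ this follows from $h_P(\alpha)<\beta$. If $(\alpha,\beta)\in X_{j+1}(N)$, then $(\alpha,\beta-\eta)\in\mathrm{Conv}\,X_j(N)$ for some $\eta>0$. By induction $\alpha x\le\beta-\eta-j$ on $P^{(j)}$, and one round proves the claim.

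Put $C_0=C_0(n+1)$, $\beta=\lceil\Lambda(t)\rceil+C_0$ and $z=(a,\beta+t)$. For every $q$ we have $\beta+t-z_q\ge C_0+t/q$. In particular $z\in\operatorname{int}N$. A nonzero integer vector $W$ has $h_N(W)<\infty$ only if $W=(p,-q)$ with $q\ge1$ and $p/q\in P$, and then $h_N(W)=0$. For such $W$,
$$h_N(W)-Wz=q(\beta+t)-ap\ge q(\beta+t-z_q)\ge t+C_0.$$
By Theorem 14, $z\in X_t(N)$. The claim gives $ax\le\beta$ on $P^{(t)}$.

Now assume (11), and let $x$ attain $z_q$. Choose $s\in\mathbb R$ with $x-sv\in P_I$. If $s\ge t\sigma_q$, Lemma 3 gives a point of $P^{(t)}$ of value $z_q-t\sigma_q$. Otherwise $x-sv$ itself has a larger value. □

**Theorem 16.** *There is a constant $C(n)$ with the following property. Let $P\subset\mathbb R^n$ be a nonempty rational polytope. Let $ax\le b$, with integer data and $a\ne0$, be valid for $P_I$. Let $g$ be its gap and $r$ its rank, and define $\tau$ by (1). Then*
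$$r\le\tau+C(n)\le2g+C(n).$$
*If (11) holds, then $\tau\le r\le\tau+C(n)$. For fixed $n$, the number $\lceil\tau\rceil$ can be computed in polynomial time.*

*Proof.* Since $z_1\le b$, for $t\ge0$ we have $\Lambda(t)\le b$ exactly when $t\ge\tau$. By Theorem 15, the gap after $\lceil\tau\rceil$ rounds is at most $C_0(n+1)$. Lemma 2 closes it in a number of further rounds bounded in terms of $n$. Also $\tau\le2g$, because $\sigma_q\ge1/2$ for $q\ge2$. Under (11), Theorem 15 gives $\Lambda(r)\le b$, so $r\ge\tau$.

Write $P=\{x:Ax\le D\}$. An integer $t\ge0$ is smaller than $\tau$ if and only if the system
$$Ap\le qD,\qquad q\ge2,\qquad ap-bq\ge t(q-1)+1$$
has a solution $(p,q)\in\mathbb Z^{n+1}$. Binary search on $0\le t\le\lceil2g\rceil$ and Proposition 1(iv) give $\lceil\tau\rceil$. □

**Remark 17.** The factor 2 cannot be lowered. For a positive integer $h$, the spike of height $h\min\{y,1-y\}$ has gap $h/2$ for $x\le0$, and rank $h$ by Proposition 8. The additive term must depend on $n$: the 0/1 cube contains polytopes without integer points of rank at least $n$ [6], and on these $x_1\le-1$ has gap at most 2.

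The lower bound needs some hypothesis, since multiplying an inequality by a positive integer multiplies $\tau$ and leaves the rank unchanged. Condition (11) arises in lifting. Let $P=\{y\ge0:Ay\le D\}$, with $A\ge0$, be a multiple knapsack polytope whose face $y_j=0$ is integral. Then (11) holds for every inequality in which $y_j$ has coefficient one, with $v$ the $j$-th unit vector.

The last result concerns the rank of the whole polytope and does not assume (11). It covers, for example, models with a fixed number of binary variables and one general integer variable.

**Theorem 18.** *Fix positive integers $n$ and $U$. There are a constant $C(n,U)$ and a polynomial algorithm that, given a rational polytope $P\subseteq[0,U]^{n-1}\times\mathbb R$, computes an integer $r$ with*
$$r\le\operatorname{rank}P\le r+C(n,U).$$

*Proof.* In this proof "bounded" means bounded in terms of $n$ and $U$. If $P_I=\emptyset$, output 0 and use Proposition 1(ii). Otherwise let $v$ be the last unit vector. The projection of $P_I$ along $v$ is one of finitely many lattice polytopes, so it is described by integer inequalities with bounded coefficients. Their gaps on $P$ are bounded. By Lemma 2 there is a constant $t_0=t_0(n,U)$ such that $P_1=P^{(t_0)}\subseteq P_I+\mathbb Rv$. Compute $P_1$.

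The polytope $P_I$ is the intersection of the full-dimensional polyhedra $P_I+O$, where $O$ ranges over the orthants. Each of their facets is parallel to $n-1$ independent vectors that are unit vectors or differences of vertices of $P_I$. Taking normals by cofactors, we obtain in polynomial time a description of $P_I$ by integer inequalities $ax\le b$. In this description $a_n$ is a determinant with entries in $[-U,U]$, so it is bounded. The inequalities with $a_n=0$ already hold on $P_1$.

For each of the others, put $\hat a=\lfloor a/|a_n|\rfloor$, rounding coordinatewise, and $\hat b=h_{P_I}(\hat a)$. Then $P_1$ and $\hat a$ satisfy (11), with $v$ or $-v$. Let $r$ be the largest of the numbers $\lceil\tau\rceil$ for the inequalities $\hat ax\le\hat b$ on $P_1$. By Theorem 16, $r$ is computable in polynomial time and $r\le\operatorname{rank}P_1\le\operatorname{rank}P$. Moreover all these inequalities hold after at most $r+C(n)$ rounds applied to $P_1$.

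On $P$ we have $0\le ax/|a_n|-\hat ax\le nU$. Hence $\hat b\le b/|a_n|$, and on $P$ the inequality $\hat ax\le\hat b$ implies $ax\le b+|a_n|nU$. All remaining gaps are therefore bounded, and Lemma 2 closes them in a bounded number of rounds. □

## 6. Conclusions

With two variables, the Chvátal rank and every iterated closure can be computed exactly in polynomial time. In any dimension, the bound obtained after $t$ rounds is, up to a constant depending on the dimension, at least as good as if each point of denominator $q$ lost $1-1/q$ per round. Under condition (11) this rule is exact up to that constant.

The constants produced by Proposition 13 grow very quickly with $n$, and we have not tried to optimize them. For $n>2$ our two-sided estimates require either (11) or the restriction of Theorem 18. It would be interesting to know how closely the rank can be estimated when a polytope extends far beyond its integer hull in several lattice directions at once.
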